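# Decentralized Tube-based Model Predictive Control without Initial Feasibility: Sharp Conditions on Planar Workspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nikou and Dimarogonas gave a decentralized tube-based Model Predictive Control (MPC) scheme for navigating disturbed nonlinear agents without breaking their initial links. Their Input to State Stability (ISS) theorem assumes that the optimal control problems are feasible at time zero. This paper replaces that hypothesis by conditions on the workspace, for agents that have two-way links and can overpower their disturbances by a uniform amount.

Consider a bounded smooth planar workspace that can be touched from outside, at every boundary point, by a disc of radius $R$, and let the sensing ranges be at most $2R$. We give a parallel scheme that solves every task whose links encircle no obstacle, initially or at the goal. If exactly one of the two configurations encircles an obstacle, no controller solves the task. Hence all tasks are solvable if and only if the workspace is simply connected. The constant $2R$ is optimal, and the criterion fails in three dimensions.

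The horizon may be as short as the sampling period. The ISS constants depend on the margin of the task, but not on the horizon or the number of agents. The same guarantees hold in bounded open convex workspaces of any dimension and, for a common range, in every bounded open workspace in which all tasks are solvable. As in the original problem, collision avoidance is not required.

**Keywords:** Tube-based MPC, Multi-Agent Systems, Connectivity Maintenance, Initial Feasibility, Input to State Stability, CAT(0) Geometry.

## 1 Introduction

*Nonlinear MPC* stabilizes constrained systems by optimizing repeatedly over a finite horizon [2]. Its *tube-based* variant handles disturbances by keeping the true state near a nominal one [3, 4]. Nikou and Dimarogonas [1] applied this idea to agents that must reach individual goals in a connected workspace while staying within range of their initial neighbors. Their main result, [1, Theorem 2], asserts ISS if the local problems, solved one after another, are feasible at time zero. This presupposes a joint motion that respects all links and reaches the terminal sets within one horizon.

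*Distributed MPC with coupled constraints* has since advanced in several directions, and the following works are the closest.

- Wiltz, Chen and Dimarogonas [6], extending [5], obtain parallel updates and robust stability. They require initially feasible trajectories ending in the terminal sets.
- Carron et al. [7] prove convergence under a connectivity constraint. They assume that a feasible motion to the goal exists and fits in the horizon.
- Köhler, Müller and Allgöwer [8] shorten the horizon by artificial references. They solve one coupled problem iteratively at each step.
- Geurts et al. [9] decouple connectivity constraints by local contracts. Their theorem gives recursive feasibility and safety, but not convergence.

These results do not say which tasks can be completed in a nonconvex workspace.

*Rendezvous with limited range* was solved in free space by Ando et al. [10], and in simply connected planar regions by Ganguli, Cortés and Bullo [11]. Links in [11] require line of sight, so their lengths are distances within the workspace. A link in [1] may cross an obstacle. The familiar convexity of the intrinsic distance then controls the wrong quantity, and using it costs a fixed part of the range. For homomorphisms of finite graphs, related reconfiguration questions are governed by dismantlability [12] and homotopy [13]. Those works suggested the form of our criterion.

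This paper makes the following contributions.

- A geometric lemma shows that retracting a smooth planar workspace along geodesics does not increase the *Euclidean* distance between nearby points (Lemma 2). No part of the range is lost.
- Under a control authority condition, the agents construct their own feasible initialization in three classes of workspaces. The closed loop is ISS uniformly in the team size and the horizon (Theorem 2). An extension covers underactuated agents that start near rest and have small disturbances (Corollary 1).
- The planar conditions are sharp (Theorem 3), and the authority condition is nearly necessary for exact convergence (Proposition 2).

The online controller is assembled from known parts: reference trajectories [5, 6], midpoint constraints [9, 10], shrinking funnels [14, 15], exponential weights [16] and suboptimal MPC [17]. No novelty is claimed for these. The controller also applies under the hypotheses of [1] (Proposition 1).

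Section 2 collects background and Section 3 states the problem. Section 4 contains the design and the theorems, Section 5 gives examples, and Section 6 concludes. Most proofs are in the appendices.

## 2 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B(x,r)$ for a closed ball, and $\|w\|_t$ for the essential supremum of $\|w\|$ on $[0,t]$. For $\mathcal D\subseteq\mathbb R^n$, let
$$\mathcal D_r=\{x:\operatorname{dist}(x,\mathbb R^n\setminus\mathcal D)\ge r\}.$$

**Definition 1.** A bounded connected open set $\mathcal D$ with $C^\infty$ boundary is *$R$-regular* if, at each boundary point $b$ with outward unit normal $\mathbf n$, the open ball of radius $R$ centered at $b+R\mathbf n$ misses $\overline{\mathcal D}$.

Equivalently, $\overline{\mathcal D}$ has reach at least $R$ [18, Theorem 4.18].

Let $\mathcal K$ be the closure of an $R$-regular planar set. Let $\Pi:\mathcal M\to\mathcal K$ be its universal cover, with length metric $\rho$. Velocities and accelerations in $\mathcal M$ are identified with their projections to $\mathbb R^2$. Geodesics have unit speed.

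**Property 1.** The following facts are known.

1. $\mathcal M$ is a complete CAT(0) space ([19] and [20, II.4.1]). Thus geodesics are unique, local geodesics are geodesics, and $\rho(o,\cdot)$ is convex along geodesics. Nearest-point maps onto closed balls are 1-Lipschitz [20, II.1–II.2].
2. A geodesic has Lipschitz velocity. At almost every time, either its acceleration vanishes, or it lies on the boundary and its acceleration is a positive multiple of $\mathbf n$ [21].
3. Points $p,q\in\mathcal K$ with $\|p-q\|<2R$ are joined in $\mathcal K$ by a path of length at most $2R\arcsin(\|p-q\|/2R)<\pi R$ [22, Theorem 1].
4. For $x\ne o$, let $\nu(x)$ be the initial velocity of the geodesic from $x$ to $o$. Along a geodesic $\sigma$ avoiding $o$,
$$\tfrac{d}{ds}\rho(o,\sigma(s))=-\nu(\sigma(s))\cdot\sigma'(s).$$
This is the first variation formula [20, II.3.6]. The angles in it are Euclidean by items 2 and 3.

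A path in $\mathcal K$ of length less than $\pi R$ is called *short*. Short paths with the same endpoints are homotopic (Appendix D; see [23] for a related uniqueness theorem).

## 3 Problem Formulation

### 3.1 System Model

Agents $i=1,\dots,N$ move in a connected workspace $\mathcal D\subseteq\mathbb R^n$ according to
$$\dot x_i=f_i(x_i,u_i)+w_i,\qquad u_i\in\mathcal U_i,\qquad \|w_i\|\le\tilde w_i. \tag{1}$$
Here $f_i$ is continuous, $\mathcal U_i\subseteq\mathbb R^{m_i}$ is closed and $w_i$ is measurable. By measurable selection [24, Corollary 14.6], there is a Borel map $g_i$ with values in $\mathcal U_i$ such that
$$f_i(x,g_i(x,v))=v\quad\text{whenever } v\in f_i(x,\mathcal U_i).$$

The following assumption is used only where it is invoked.

**Assumption 1.** There are $\mu,\bar v>0$ such that $\mathcal B(0,\tilde w_i+2\mu+\bar v)\subseteq f_i(x,\mathcal U_i)$ for all $i$ and all $x\in\mathcal D$.

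### 3.2 Objectives

Agent $i$ has a goal $a_i\in\mathcal D$ and a range $d_i\in[d_{\min},d_{\max}]$, where $d_{\min}>0$. As in [1], it must stay at distance less than $d_i$ from every agent that is initially at distance less than $d_i$.

Write $i\sim j$ if one of the two agents has this obligation towards the other, and let $d_{ij}$ be the smaller of the bounds that apply. Linked agents can exchange messages in both directions. All agents share a clock and a map. As in [1], the exchanges at a sampling instant are treated as instantaneous.

A configuration $p\in\mathcal D^N$ is *admissible* if $\|p_i-p_j\|<d_{ij}$ for all $i\sim j$. A *task* consists of the ranges, the initial configuration $x(0)$ and an admissible goal configuration $a$.

**Definition 2.** A task is *solvable* if some continuous motion through admissible configurations starts at $x(0)$ and converges to $a$. It has *margin* $\varepsilon>0$ if, in both configurations, all agents lie in $\mathcal D_\varepsilon$ and each link has length at most $d_{ij}-\varepsilon$.

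No controller, centralized or not, can complete an unsolvable task. In an open workspace, every task has some margin.

**Definition 3.** Let $\mathcal D\subset\mathbb R^2$ be $R$-regular and let $d_{\max}\le2R$. In an admissible configuration, join linked agents by short paths in $\overline{\mathcal D}$. The configuration is *untangled* if every cycle of links gives a loop that is contractible in $\overline{\mathcal D}$.

Every admissible configuration is untangled if $\mathcal D$ is simply connected, or if the link graph is a forest.

### 3.3 Problem Statement

**Problem 1** ([1]). Find decentralized controls $u_i\in\mathcal U_i$ such that, for all disturbances in (1):

1. $x_i(t)\to a_i$ for every $i$;
2. $\|x_i(t)-x_j(t)\|<d_{ij}$ for all $i\sim j$ and $t\ge0$;
3. $x_i(t)\in\mathcal D$ for all $i$ and $t\ge0$.

We also seek an ISS estimate in terms of $E=\max_i\|x_i(0)-a_i\|$.

## 4 Main Results

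### 4.1 Nominal Dynamics and Constraints

Fix $r,\mu,\bar v>0$. Agent $i$ plans a nominal trajectory $\bar x_i$, with velocity $v_i$, subject to $(\bar x_i,v_i)\in\mathcal A_i$, where
$$\mathcal A_i=\big\{(y,v)\in\mathcal D_{2r}\times\mathcal B(0,\bar v):\ \mathcal B(v,\tilde w_i+2\mu)\subseteq f_i(x,\mathcal U_i)\ \ \forall x\in\mathcal B(y,r)\big\}.$$
Under Assumption 1, $\mathcal A_i=\mathcal D_{2r}\times\mathcal B(0,\bar v)$.

**Definition 4.** A *guide of duration $\tau$* is a family of Lipschitz curves $q_i:[0,\infty)\to\mathcal D_{2r}$ such that:

- $q_i(0)=x_i(0)$, and $q_i(t)=a_i$ for $t\ge\tau$;
- $(q_i,\dot q_i)\in\mathcal A_i$ almost everywhere;
- $\|q_i(t)-q_j(t)\|\le d_{ij}-3r$ for all $t$ and all $i\sim j$.

Write $\ell_i=\operatorname{ess\,sup}\|\dot q_i\|$. The duration $\tau$ is unrelated to the prediction horizon.

### 4.2 Feedback Control Design

Choose $0<\lambda\le\mu/r$ and $0\le r_\infty\le r$. Define the tube radius and the gain by
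$$\tilde z(t)=r_\infty+(r-r_\infty)e^{-\lambda t},\qquad k_i(t)=\frac{\tilde w_i+2\mu}{\tilde z(t)}.$$
With $z_i=x_i-\bar x_i$, apply
$$u_i=g_i\big(x_i,\ v_i-k_i(t)z_i\big). \tag{2}$$

**Lemma 1.** Suppose that $\bar x_i(0)=x_i(0)$ and $(\bar x_i,v_i)\in\mathcal A_i$ almost everywhere. Then (1)–(2) has a unique solution on $[0,\infty)$, its input lies in $\mathcal U_i$, and
$$\|z_i(t)\|\le\tilde z(t)\,\frac{\|w_i\|_t}{\tilde w_i+\mu}\le r.$$

*Proof.* See Appendix A.

The gain is bounded if $r_\infty>0$. The choice $r_\infty=0$ gives a shrinking funnel as in [14]. In both cases the input constraint is respected.

### 4.3 Decentralized Online Control Design

Let $0<\delta\le T$ and $t_k=k\delta$. Let
$$F_i(y,v)=(y-a_i)^\top Q_i(y-a_i)+v^\top S_iv,\qquad c_1I\preceq Q_i,S_i\preceq c_2I,$$
with $c_1>0$. Each agent keeps a plan $p_i^k:[0,\infty)\to\mathbb R^n$, starting from a guide: $p_i^0=q_i$.

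The Decentralized Finite Horizon Optimal Control Problem (DFHOCP) at $t_k$ is posed over Lipschitz curves $y$ on $[t_k,t_k+T]$:
$$
\begin{aligned}
\min_y\ &\int_{t_k}^{t_k+T}e^{2\lambda(s-t_k)}F_i(y,\dot y)\,ds\\
\text{subject to }\ &y(t_k)=p_i^k(t_k),\qquad y(t_k+T)=q_i(t_k+T),\qquad (y,\dot y)\in\mathcal A_i\ \text{a.e.},\\
&\big\|y(s)-\tfrac12\big(p_i^k(s)+p_j^k(s)\big)\big\|\le\tfrac12(d_{ij}-3r)\quad\text{for all } s \text{ and all } j\sim i.
\end{aligned}\tag{3}
$$

**Algorithm 1** (all agents in parallel, at each $t_k$).

1. Exchange the restriction of $p_i^k$ to $[t_k,t_k+T]$ with the linked agents.
2. Choose any feasible $y$ for (3) whose cost is at most that of $p_i^k$.
3. Let $p_i^{k+1}$ equal $y$ on $[t_k,t_k+T]$ and $p_i^k$ elsewhere.
4. Apply (2) with $\bar x_i=p_i^{k+1}$ on $[t_k,t_{k+1})$.

If $T\ge\tau$, the terminal constraint is simply $y(t_k+T)=a_i$, and the guide serves only as the first feasible candidate.

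**Theorem 1.** Start Algorithm 1 from a guide of duration $\tau$. For every $0<\delta\le T$, Step 2 is always possible, the input constraints hold, and specifications 2 and 3 of Problem 1 hold. Moreover,
$$\|x_i(t)-a_i\|\le C\ell_ie^{-\lambda t}+\frac{\tilde z(t)}{\mu}\|w_i\|_t,\qquad C=e^{\lambda\tau}\sqrt{\tfrac{c_2}{c_1}\,\tau(1+\tau^2)}. \tag{4}$$
In particular, the choice $r_\infty=0$ solves Problem 1.

*Proof.* Recursive feasibility is shown in Appendix B, and (4) in Appendix C.

**Proposition 1** (the setting of [1]). Let $\mathcal U_i\subseteq\mathbb R^n$ be convex. On $\mathcal D\times\mathcal U_i$, let $f_i$ be $C^1$ and $L_i$-Lipschitz in $x$, and let the symmetric part of $\partial f_i/\partial u$ be at least $J_iI$, with $J_i>0$. Put
$$\overline{\mathcal U}_i=\{u:\mathcal B(u,b_i)\subseteq\mathcal U_i\},\qquad\text{where } J_ib_i>\tilde w_i.$$
Suppose that each $a_i$ is an equilibrium for some input in $\overline{\mathcal U}_i$. Suppose also that there are disturbance-free trajectories from $x(0)$, with piecewise continuous inputs in $\overline{\mathcal U}_i$, that stay in $\mathcal D_\varepsilon$, keep each link length at most $d_{ij}-\varepsilon$, and converge to $a$. Then, for suitable $r,\mu,\bar v$, there is a guide with $\ell_i\le\bar vE/r$.

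*Proof.* See Appendix G.

The trajectories in Proposition 1 are the initially feasible solutions of [1], continued by its terminal controllers. The input tightening of [1] always satisfies $J_ib_i>\tilde w_i$ (Appendix G). So (4) is an ISS estimate in that setting, on any set of initial conditions where $\tau$ and $\bar v$ stay bounded.

### 4.4 Removal of the Initial Feasibility Assumption

We now construct a guide instead of assuming one. Fix $o\in\mathcal M$. Let $H_s(x)$ be the point on the geodesic from $o$ to $x$ at distance $\min\{s,\rho(o,x)\}$ from $o$. As $s$ decreases, the outermost points move towards $o$ and the others wait.

**Lemma 2.** If $\rho(x,y)\le\pi R$, then $s\mapsto\|\Pi H_s(x)-\Pi H_s(y)\|$ is nondecreasing on $[0,\infty)$.

*Proof.* See Appendix D.

*Gathering curves* for a configuration $p$ are $\Lambda$-Lipschitz curves $\gamma_i:[0,1]\to\mathcal D_{2r}$, from $p_i$ to a common point, with $\|\gamma_i-\gamma_j\|\le d_{ij}-3r$ on every link.

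Suppose that $x(0)$ and $a$ have gathering curves with the same endpoint. Run the first family forwards and then the second backwards, each during a time $\Lambda/\bar v$. Under Assumption 1, this gives a guide of duration $\tau=2\Lambda/\bar v$, which we call the *fallback guide*. Appendix E gives the curves.

**Algorithm 2** (initialization).

1. Each agent computes a shortest path in $\mathcal D_{2r}$ from $x_i(0)$ to $a_i$, traversed at constant speed during $[0,\tau]$. It sends this *direct curve* to its linked agents.
2. An agent that finds a link longer than $d_{ij}-3r$ along these curves raises an alarm. Each agent forwards the alarm once.
3. Components of the link graph with an alarm use the fallback guide. The others use the direct curves.

**Theorem 2** (main result). Let $\mathcal D$ be bounded, open and connected, let Assumption 1 hold, and fix $\varepsilon>0$. Consider the tasks of margin $\varepsilon$ in any one of the following cases.

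- **(a)** $\mathcal D$ is convex.
- **(b)** $n=2$, $\mathcal D$ is $R$-regular, $d_{\max}\le2R$, and $x(0)$ and $a$ are untangled.
- **(c)** All ranges equal $d$, and every task in $\mathcal D$ with this range is solvable.

There are $r,\tau>0$, depending only on $\mathcal D$, the range bounds, $\varepsilon$, $\bar v$ and, in case (b), $R$, such that Algorithm 2 returns a guide for every such task and every $N$. It uses a number of communication rounds bounded independently of $N$.

For every $0<\delta\le T$, the conclusions of Theorem 1 then hold, and
$$\|x_i(t)-a_i\|\le C\max\Big\{\frac1\tau,\frac{2\bar v}{\varepsilon}\Big\}\,E\,e^{-\lambda t}+\frac{\tilde z(t)}{\mu}\|w_i\|_t. \tag{5}$$
In case (a), no alarm occurs and $E$ may be replaced by $\|x_i(0)-a_i\|$.

*Proof.* See Appendix E.

Estimate (5) is ISS of the team in the maximum norm, with constants independent of $N$, $T$ and $\delta$. Unless case (b) is applied in a workspace with holes, the only information that travels more than one hop is the alarm bit. Case (c) uses a finite table of paths, computed once for the given workspace, range and margin. No bound on the cost of computing that table is claimed.

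**Theorem 3** (sharpness). Let $\mathcal D\subset\mathbb R^2$ be $R$-regular and let $d_{\max}\le2R$.

1. If one of $x(0)$ and $a$ is untangled, the task is solvable if and only if both are.
2. All tasks are solvable if and only if $\mathcal D$ is simply connected.

Furthermore, the restrictions on the range and the dimension cannot be dropped.

3. For every $d>2R$, some simply connected $R$-regular planar workspace has an unsolvable task with common range $d$.
4. For all $d,R>0$, some $R$-regular workspace in $\mathbb R^3$, diffeomorphic to a ball, has an unsolvable task with common range $d$.

*Proof.* Items 1 and 2 are proved in Appendix F, and items 3 and 4 in Section 5.

Thus, under Assumption 1 and in the setting of item 1, the decentralized scheme completes exactly the tasks that any controller can complete. The next result shows that Assumption 1 is close to necessary.

**Proposition 2.** Let $\mathcal U_i$ be compact. If for every constant disturbance of norm at most $\tilde w_i$ some input achieves $x_i(t)\to a_i$, then $\mathcal B(0,\tilde w_i)\subseteq\operatorname{conv}f_i(a_i,\mathcal U_i)$.

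*Proof.* Otherwise, separation gives such a disturbance $w$, a vector $\theta$ and $c>0$ with $\theta\cdot(f_i(a_i,u)+w)\ge2c$ for all $u\in\mathcal U_i$. By continuity, $\theta\cdot\dot x_i\ge c$ near $a_i$. This contradicts convergence. ∎

If the velocity sets are convex and all goals are allowed, Assumption 1 with $\mu=\bar v=0$ is therefore necessary. If ISS suffices, full actuation can be dropped as well.

**Corollary 1.** Replace (1) by $\dot\xi_i=\phi_i(\xi_i,u_i)+w_i$, with position $x_i=h_i(\xi_i)$, where the agents use finitely many smooth models. Suppose that each model has equilibria $(\xi_i^e(p),u_i^e(p))$, depending smoothly on $p$ in a neighborhood of $\overline{\mathcal D}$, such that:

- $h_i(\xi_i^e(p))=p$ and $u_i^e(p)\in\operatorname{int}\mathcal U_i$;
- the linearization at each of these equilibria is stabilizable.

For the workspaces and tasks of Theorem 2, and without Assumption 1, there are $\eta,\lambda,C'>0$, independent of $N$, $T$ and $\delta$, with the following property. If $\|w_i\|\le\eta$ and $\|\xi_i(0)-\xi_i^e(x_i(0))\|\le\eta$ for all $i$, then Algorithms 1 and 2, with a different tube feedback, satisfy all constraints, and
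$$\|\xi_i(t)-\xi_i^e(a_i)\|\le C'\Big(e^{-\lambda t}\max_j\|\xi_j(0)-\xi_j^e(a_j)\|+\|w_i\|_t\Big).$$

*Proof.* See Appendix H.

## 5 Examples

**The system simulated in [1].** There,
$$f_i(x,u)=\big(0.1\tanh(x_2/2)+0.25x_1^2+2u_1,\ \ 0.25x_1^2+u_2+0.1u_2^3\big),$$
with $\mathcal U_i=[-2.125,2.125]^2$ and $\|w_i\|\le0.37$. The set $f_i(x,\mathcal U_i)$ is a rectangle centered at $f_i(x,0)$, with half-widths $4.25$ and more than $3.084$.

On $(-3.1,3.1)\times(-5,5)$, this rectangle contains $\mathcal B(0,0.68)$. So Assumption 1 holds there with $\mu=0.05$ and $\bar v=0.2$. This region contains the initial states and goals of [1]. Theorem 2(a) covers every task in it, for any team size.

**A slit ring (Theorem 3, item 3).** Choose $b$ with $2R<2b<d$, and put $S=10d$. Remove the half-strip $\{x_1>0,\ |x_2|\le b\}$ from the annulus $\{S<\|x\|<2S\}$. Round off the four corners smoothly, keeping all concave curvature at most $1/S$.

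The result is simply connected. An exterior tangent disc of radius $R$ fits along each side and each rounded corner. It cannot reach across the slit, because $2R<2b$. So the workspace is $R$-regular.

Place agents along the circle $\|x\|=3S/2$ with consecutive distances less than $d$, including one link across the slit. Give all of them the same goal. The links between consecutive agents form a polygon with winding number one about the origin.

A segment of length less than $d$ with endpoints outside $\mathcal B(0,S)$ misses the origin. Hence this winding number never changes, and the polygon cannot shrink to the goal.

The same workspace shows why $E$ in (4)–(5) cannot in general be replaced by an agent's own error. Take two linked agents next to the slit. If one must reach the other side, its partner must follow it around the ring, even if the partner starts at its own goal.

**A bottle (Theorem 3, item 4).** Write $\varrho=\|(x_1,x_2)\|$ and
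$$\Sigma=\{\varrho\le1,\ x_3\ge0\}\cup\{\varrho\le3,\ -20\le x_3\le0\}.$$
Take a smooth domain, diffeomorphic to a ball, that avoids $\Sigma$ and contains the circle $\{\varrho=2,\ x_3=2\}$. The wall of a bottle enclosing the wide cylinder, with its neck around the narrow one, is such a domain. Scale everything by a factor $S\ge2d$ large enough that the domain is $R$-regular.

For large $S$, we can space at most $14S/d$ agents around the circle so that consecutive ones are linked, since $4\pi<14$. Give them a common goal. During any admissible motion, their polygon has length less than $14S$.

The polygon initially winds once around the $x_3$-axis, so it must meet the axis before it shrinks to the goal. It can do so only below height $-19S$, and all agents are then below height $-12S$. Hence, before the first meeting, some agent is at height $-10S$.

At that time the whole polygon lies between heights $-17S$ and $-3S$. It therefore winds once around the axis at distance at least $3S-d$ from it. Its length is at least $2\pi(3S-d)>14S$, a contradiction.

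## 6 Conclusions and Future Research

For agents with uniform control authority, initial feasibility in [1] can be replaced by conditions on the workspace, with ISS constants independent of the team size and the horizon. In $R$-regular planar workspaces with ranges at most $2R$, the condition is exact whenever one of the two configurations is untangled.

Two limitations remain. Tasks in which both configurations are tangled are not decided here. Also, the fallback guide brings the agents to a common point, so adding collision avoidance would require a different construction.

## Appendices

### A Proof of Lemma 1

Let $z$ solve $\dot z=-k_iz+w_i$ with $z(0)=0$. Fix $t$ and put $\theta=\|w_i\|_t/(\tilde w_i+\mu)\le1$. Since $\dot{\tilde z}\ge-\lambda r\ge-\mu$, the function $\beta=\theta\tilde z$ satisfies
$$\dot\beta+k_i\beta\ge\theta(\tilde w_i+\mu)\ge\|w_i\|\quad\text{a.e. on }[0,t].$$
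Variation of constants gives $\|z(t)\|\le\theta\tilde z(t)$.

Consequently $\|z\|\le r$ and $\|k_iz\|\le\tilde w_i+2\mu$. By the definition of $\mathcal A_i$, we have $v_i-k_iz\in f_i(\bar x_i+z,\mathcal U_i)$. So (2) is defined along $x_i=\bar x_i+z$, and this curve solves (1)–(2). Conversely, the error of any solution satisfies the same linear equation, which gives uniqueness. ∎

### B Feasibility Analysis of Theorem 1

We show by induction that $p^k$ is a guide of some finite duration, and that $p_i^k=q_i$ on $[t_k+T,\infty)$. This holds for $k=0$.

If it holds for $k$, the restriction of $p_i^k$ is feasible for (3). Indeed, its distance to the midpoint is $\frac12\|p_i^k-p_j^k\|\le\frac12(d_{ij}-3r)$. So Step 2 is possible.

The endpoint constraints make $p_i^{k+1}$ continuous. On the current window, the new plans of two linked agents lie in a common ball of diameter $d_{ij}-3r$. Outside the window, the plans are unchanged. This completes the induction.

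It follows that $(\bar x_i,v_i)\in\mathcal A_i$ almost everywhere and that $\|\bar x_i-\bar x_j\|\le d_{ij}-3r$. Lemma 1 now gives $u_i\in\mathcal U_i$, $x_i\in\mathcal D_r$ and $\|x_i-x_j\|\le d_{ij}-r$. ∎

### C Convergence Analysis of Theorem 1

Put $I_i(p)=\int_0^\infty e^{2\lambda s}F_i(p,\dot p)\,ds$. Step 2 gives $I_i(p_i^{k+1})\le I_i(p_i^k)$. Since $\bar x_i=p_i^k$ on $[0,t_k]$, letting $k\to\infty$ gives $I_i(\bar x_i)\le I_i(q_i)$.

On $[0,\tau]$ we have $\|q_i-a_i\|\le\tau\ell_i$ and $\|\dot q_i\|\le\ell_i$. Both quantities vanish afterwards. Therefore
$$\int_0^\infty e^{2\lambda s}\big(\|\bar x_i-a_i\|^2+\|v_i\|^2\big)\,ds\le C^2\ell_i^2. \tag{6}$$

The function $\psi(s)=e^{2\lambda s}\|\bar x_i(s)-a_i\|^2$ is integrable, so it tends to zero along some sequence $s_m\to\infty$. Also,
$$-\dot\psi\le2e^{2\lambda s}\|\bar x_i-a_i\|\,\|v_i\|\le e^{2\lambda s}\big(\|\bar x_i-a_i\|^2+\|v_i\|^2\big).$$
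Integrating over $[t,s_m]$ and letting $m\to\infty$ gives $\psi(t)\le C^2\ell_i^2$. Adding the bound of Lemma 1 proves (4). ∎

### D Proof of Lemma 2

**Curvature of geodesics.** Suppose that a geodesic has acceleration $\sigma''(s)=\kappa\mathbf n$ with $\kappa>0$. Put $c=\Pi\sigma(s)+R\mathbf n$. By regularity, $\frac12\|\Pi\sigma-c\|^2$ has a minimum at $s$. Its second derivative there is $1-R\kappa$. Hence
$$\|\sigma''\|\le1/R\quad\text{almost everywhere.} \tag{7}$$

A shortest noncontractible loop in $\mathcal K$, if there is one, is a closed geodesic. Its total curvature is at least $2\pi$ by Fenchel's theorem, so its length is at least $2\pi R$ by (7). Thus short paths with the same endpoints are homotopic.

**Claim.** If $x\ne o$, $\rho(o,y)\le\rho(o,x)$ and $\rho(x,y)\le\pi R$, then
$$\nu(x)\cdot(\Pi y-\Pi x)\ge0. \tag{8}$$

Assume $y\ne x$, and let $\sigma:[0,l]\to\mathcal M$ be the geodesic from $x$ to $y$.

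*Case 1: $\sigma'(0)=\nu(x)$.* By (7), the angle between $\sigma'(0)$ and $\sigma'(s)$ is at most $s/R\le\pi$. Hence
$$\nu(x)\cdot(\Pi y-\Pi x)\ge\int_0^l\cos(s/R)\,ds=R\sin(l/R)\ge0.$$

*Case 2: $\sigma'(0)\ne\nu(x)$.* Then $\sigma$ avoids $o$, by uniqueness of geodesics. The function $h(s)=\rho(o,\sigma(s))$ is convex and differentiable. We have $h'=\cos\alpha$, where $\alpha(s)\in[0,\pi]$ is the angle between $\sigma'(s)$ and $-\nu(\sigma(s))$. So $\alpha$ is nonincreasing, and $\alpha(0)<\pi$. We first prove that
$$\|\sigma''\|\le-\alpha'\quad\text{almost everywhere on }\{\alpha>0\}. \tag{9}$$

Take $s\in(0,l)$ with $\alpha(s)>0$, at which both derivatives exist and Property 1(2) holds. If $\sigma''(s)=0$, then (9) follows from the monotonicity of $\alpha$.

Otherwise $p=\sigma(s)$ is a boundary point, $\sigma'(s)$ is tangent to the boundary, and $\sigma''(s)=\|\sigma''(s)\|\mathbf n$. The unit vector $\nu(p)$ cannot point outwards, so
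$$\nu(p)\cdot\mathbf n=-\sin\alpha(s)<0.$$
Thus the geodesic from $p$ to $o$ enters the interior transversally and begins with a straight segment. Choose a point $p'\ne p,o$ on this segment, close to $p$.

By transversality and smoothness of the boundary, every $\zeta\in\mathcal M$ sufficiently near $p$ is joined to $p'$ by a straight segment in $\mathcal M$. That segment is a geodesic. Convexity and first variation at $p'$, where $\nu(p')=\nu(p)$, give
$$\rho(o,\zeta)\ge\rho(o,p')-\nu(p)\cdot(\Pi\zeta-\Pi p')=\rho(o,p)-\nu(p)\cdot(\Pi\zeta-\Pi p).$$
So $t\mapsto h(t)+\nu(p)\cdot\Pi\sigma(t)$ has a local minimum at $t=s$. Its second derivative there is nonnegative, which reads
$$-\alpha'(s)\sin\alpha(s)-\|\sigma''(s)\|\sin\alpha(s)\ge0.$$
Dividing by $\sin\alpha(s)>0$ proves (9).

Now let $\alpha(s)>0$, so that $\alpha>0$ on $[0,s]$. By (9) and monotonicity,
$$\angle(\sigma'(0),\sigma'(s))\le\int_0^s\|\sigma''\|\le\alpha(0)-\alpha(s).$$
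The triangle inequality for angles gives $\angle(-\nu(x),\sigma'(s))\ge\alpha(s)$. This last inequality is trivial when $\alpha(s)=0$. Therefore $-\nu(x)\cdot\sigma'(s)\le h'(s)$ for every $s$. Integration yields
$$-\nu(x)\cdot(\Pi y-\Pi x)\le h(l)-h(0)\le0,$$
which proves the claim.

**Conclusion.** Put $X=H_s(x)$ and $Y=H_s(y)$. The map $H_s$ is the nearest-point map onto the ball of radius $s$ about $o$. Hence $\rho(X,Y)\le\pi R$. For almost every $s>0$,
$$\tfrac12\tfrac d{ds}\|\Pi X-\Pi Y\|^2=\mathbf 1_{\{s<\rho(o,x)\}}\,\nu(X)\cdot(\Pi Y-\Pi X)+\mathbf 1_{\{s<\rho(o,y)\}}\,\nu(Y)\cdot(\Pi X-\Pi Y).$$
If $s<\rho(o,x)$, then $\rho(o,Y)\le s=\rho(o,X)$, so the first term is nonnegative by (8). The second term is symmetric. The function is Lipschitz in $s$, so it is nondecreasing. ∎

### E Proof of Theorem 2

**Number of rounds.** Let $N_0$ be the largest number of points of $\mathcal D$ with mutual distances at least $d_{\min}$. On a shortest path in the link graph, the agents in even positions are pairwise unlinked. Their initial distances are therefore at least $d_{\min}$. So each component has diameter at most $\Delta=2N_0$. Flooding a message, finding the smallest label and building a breadth-first tree each take $O(\Delta)$ rounds.

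We next construct gathering curves for $p=x(0)$ and for $p=a$, always with $r\le\varepsilon/4$.

**Case (a).** Take $r=\varepsilon/4$, $o\in\mathcal D_\varepsilon$ and $\Lambda=\operatorname{diam}\mathcal D$. Since $\mathcal D_{2r}$ is convex, the curves $\gamma_i(s)=(1-s)p_i+so$ have the required properties.

**Case (b).** By the tubular neighborhood theorem, for small $r$ the set $\mathcal K=\mathcal D_{2r}$ is a smooth deformation retract of $\overline{\mathcal D}$. Its boundary points are $b-2r\mathbf n(b)$, with $b\in\partial\mathcal D$.

Every point of the open disc of radius $R+2r$ about $b+R\mathbf n(b)$ is at distance less than $2r$ from the complement of $\mathcal D$. So this disc misses $\mathcal K$, and the interior of $\mathcal K$ is $R$-regular. Short paths in $\mathcal K$ are short in $\overline{\mathcal D}$, so $p$ is untangled in $\mathcal K$ as well.

Fix $o$ in the universal cover of $\mathcal K$, and let $\Lambda_0$ be the intrinsic diameter of $\mathcal K$. In each component, the agent with the smallest label chooses a lift $\hat p_i$ of $p_i$ within distance $\Lambda_0$ of $o$. Lifts are then passed down a breadth-first tree: each agent lifts a short path from its parent's position to its own.

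Since $p$ is untangled, the cycle closed by any remaining link lifts to a closed loop. Hence $\rho(\hat p_i,\hat p_j)<\pi R$ on *every* link. Also,
$$\rho(o,\hat p_i)\le\Lambda:=\Lambda_0+\pi R\Delta.$$
Put $\gamma_i(s)=\Pi H_{\Lambda(1-s)}(\hat p_i)$. These curves are $\Lambda$-Lipschitz and run from $p_i$ to $\Pi o$. By Lemma 2,
$$\|\gamma_i(s)-\gamma_j(s)\|\le\|p_i-p_j\|\le d_{ij}-\varepsilon\le d_{ij}-3r.$$
If $\mathcal D$ is simply connected, then $\mathcal M=\mathcal K$. No tree is needed, and $\Lambda=\Lambda_0$ suffices.

**Case (c).** Choose a finite $\varepsilon/3$-net $\mathcal P\subset\mathcal D_\varepsilon$ of $\mathcal D_\varepsilon$, and a point $o\in\mathcal D$. By hypothesis, the task with one agent at each point of $\mathcal P$, and all goals at $o$, is solvable. Its admissible configurations form an open set, so it has a polygonal solution $(\Gamma_\omega)_{\omega\in\mathcal P}$ on $[0,1]$.

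By compactness, for some $r\le\varepsilon/9$ these curves lie in $\mathcal D_{2r}$ and satisfy $\|\Gamma_\omega-\Gamma_{\omega'}\|\le d-3r$ whenever $\|\omega-\omega'\|<d$.

Given any team, agent $i$ moves straight to a nearest net point $\omega_i$ during $[0,\frac12]$. It follows $\Gamma_{\omega_i}$ during $[\frac12,1]$. In the first stage, all agents stay in $\mathcal D_{2\varepsilon/3}$, and links have length at most $d-\varepsilon/3\le d-3r$. In particular $\|\omega_i-\omega_j\|<d$ for $i\sim j$, so the second stage is admissible too. The Lipschitz constant $\Lambda$ depends only on $\varepsilon$ and the fixed curves $\Gamma_\omega$.

**The guide and the ISS estimate.** In each case the fallback guide exists, with $\tau=2\Lambda/\bar v$. It joins $x_i(0)$ to $a_i$ in the compact set $\mathcal D_{2r}$ by a path of length at most $\bar v\tau$. So the direct curves exist and have speed at most $\bar v$. Algorithm 2 uses them only in components where they satisfy all link bounds. It therefore returns a guide.

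If $E\le\varepsilon/2$, the segments from $x_i(0)$ to $a_i$ lie in $\mathcal D_{\varepsilon/2}\subseteq\mathcal D_{2r}$, so they are the direct curves. By convexity of the norm, their links have length at most $d_{ij}-\varepsilon$. No alarm occurs, and $\ell_i=\|x_i(0)-a_i\|/\tau$. In case (a), this argument applies for every $E$.

If $E>\varepsilon/2$, then $\ell_i\le\bar v\le2\bar vE/\varepsilon$. Substituting these bounds in (4) proves (5). ∎

### F Proof of Theorem 3, Items 1 and 2

If both configurations are untangled, the gathering curves of Appendix E give a solution. Their construction does not use Assumption 1.

Conversely, consider a solution, extended continuously to the time interval $[0,\infty]$. At any time, choose a short path for each link. After a sufficiently small displacement of the agents, extend each path by the displacement segments at its two ends. The extended paths are still short, and each cycle of links gives a loop freely homotopic to the old one.

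The class of that loop does not depend on the choice of short paths. It is therefore locally constant in time, and hence constant. This proves item 1.

If $\mathcal D$ is simply connected, all admissible configurations are untangled, so all tasks are solvable. Otherwise, take a noncontractible polygonal loop in $\mathcal D$. It is noncontractible in $\overline{\mathcal D}$ as well. Place agents along it, separated by arcs shorter than $d_{\min}$, and give them a common goal. The initial configuration is tangled and the goal is untangled. By item 1, this task is unsolvable. ∎

### G Proof of Proposition 1

In the notation of [1], $b_i=k_i\widetilde z_i$, with tuning parameters $\underline k_i,\rho_i>0$. Put $\chi=\underline k_iJ_i$. The formulas of [1, Lemma 2] and the arithmetic–geometric mean inequality give
$$J_ib_i=\tilde w_i\Big(\chi+L_i+\frac1{4\rho_i}\Big)\sqrt{\rho_i/\chi}\ \ge\ \tilde w_i\sqrt{1+4\rho_iL_i}\ >\ \tilde w_i,$$
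since $L_i,\tilde w_i>0$ there. This verifies the remark following the proposition.

Now choose $\mu$ and $r$ such that $J_ib_i\ge\tilde w_i+4\mu$, $2L_ir\le\mu$ and $3r\le\varepsilon$ for all $i$. Let $x\in\mathcal D$, $\bar u\in\overline{\mathcal U}_i$ and $\|v-f_i(x,\bar u)\|\le J_ib_i$. On the sphere $\|u-\bar u\|=b_i$, the Jacobian bound gives
$$(f_i(x,u)-v)\cdot(u-\bar u)\ge J_ib_i^2-J_ib_i^2=0.$$
By Brouwer's theorem, $f_i(x,u)=v$ for some $u\in\mathcal B(\bar u,b_i)$. Hence, for $x,y\in\mathcal D$ with $\|x-y\|\le2r$,
$$\mathcal B(f_i(y,\bar u),\tilde w_i+3\mu)\subseteq f_i(x,\mathcal U_i). \tag{10}$$

Follow the given trajectories until the first time at which all agents are within $r$ of their goals. Then move along straight segments to the goals during a time $r/\mu$. Let $\bar v\ge\mu$ bound the resulting speeds.

The first stage satisfies $\mathcal A_i$ by (10). The second stage, and resting at the goal, satisfy it by (10) with $y=a_i$ and the equilibrium input, because the speed is at most $\mu$. The workspace and link bounds follow from $3r\le\varepsilon$ and convexity of the norm. So these curves form a guide.

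If $E\le r$, the first stage is empty and $\ell_i\le\mu E/r$. Otherwise $\ell_i\le\bar v\le\bar vE/r$. ∎

### H Proof of Corollary 1

We use the standard estimate for slowly varying systems [25, Section 9.6], and omit the index $i$. Let $P(p)$ and $G(p)$ be the stabilizing Riccati solution and feedback gain of the linearization at $p$, with identity weights. They depend smoothly on $p$ by the implicit function theorem.

Run Algorithms 1 and 2 with $\mathcal A_i=\mathcal D_{2r}\times\mathcal B(0,\bar v)$, and apply
$$u=u^e(\bar x)+G(\bar x)z,\qquad z=\xi-\xi^e(\bar x).$$
With $A_{\rm cl}$ the closed-loop matrix of the linearization,
$$\dot z=A_{\rm cl}(\bar x)z+O(\|z\|^2)-D\xi^e(\bar x)v+w.$$
Put $W=(z^\top P(\bar x)z)^{1/2}$. By compactness of $\overline{\mathcal D}$, there are $\lambda,c,W_0>0$ such that, for $W\le W_0$ and all sufficiently small $\bar v$,
$$u\in\mathcal U,\qquad\|h(\xi)-\bar x\|\le r,\qquad\dot W\le-2\lambda W+c(\|v\|+\|w\|).$$
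The radius $r$ of Appendix E does not depend on $\bar v$. We may therefore take $\bar v$ and $\eta$ so small that $W(0)<W_0$ and $c(\bar v+\eta)<2\lambda W_0$. Then $W<W_0$ for all time, and Appendix B gives all the constraints.

By the Cauchy–Schwarz inequality and (6),
$$\int_0^te^{-2\lambda(t-s)}\|v(s)\|\,ds\le\frac{C\ell_i}{\sqrt{2\lambda}}\,e^{-\lambda t}.$$
Hence
$$W(t)\le W(0)e^{-2\lambda t}+\frac{cC\ell_i}{\sqrt{2\lambda}}\,e^{-\lambda t}+\frac{c}{2\lambda}\|w\|_t.$$
Appendix C gives $\|\bar x(t)-a_i\|\le C\ell_ie^{-\lambda t}$, and Appendix E bounds $\ell_i$ by a constant times $E$. Finally, $\xi^e$ is Lipschitz on $\overline{\mathcal D}$, and both $E$ and $W(0)$ are bounded by a constant times $\max_j\|\xi_j(0)-\xi_j^e(a_j)\|$. Taking the worst constants over the finitely many models proves the estimate. ∎
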